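```latex
\documentclass[aps,physrev,10pt,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Subexponential autoregressive networks for the Boltzmann distribution of ferromagnets with interactions of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact autoregressive form of a Boltzmann distribution of $N$ binary spins has exponentially many parameters. This work proves that far fewer are enough for every ferromagnet, meaning every positive distribution that satisfies the Fortuin--Kasteleyn--Ginibre lattice condition. Fields and temperature are arbitrary, and interactions of all orders are allowed, so that the Hamiltonian itself has $2^N-1$ free parameters. For any fixed error in total variation, and in a suitable order of the spins, each such distribution is represented by an autoregressive neural network of size $\exp(O(\sqrt N\log^3N))$. The network is obtained by averaging ancestral sampling over a weak noise and rounding all spins with one common threshold. The free energy lost in this way is quadratic in the noise, up to a logarithm. Conversely, some many-body ferromagnets require $\exp(\Omega(N^{2/5}))$ bits in any architecture. The number of samples needed to learn an unknown ferromagnet, with unlimited computation, lies between the same two bounds.
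\end{abstract}

\maketitle

\section{Introduction}

Generative models have become a standard numerical tool in statistical physics. Autoregressive neural networks (ARNNs) are particularly convenient: they produce independent samples with known probabilities, and hence a variational bound on the free energy \cite{wu}. Their limits on glassy systems have been studied numerically and with mean-field methods \cite{ciarella,ghio}. Less is known about the number of parameters that such a network needs.

Biazzo \cite{biazzo} wrote the Boltzmann distribution of a general pairwise Hamiltonian as an exact ARNN, whose hidden layer has exponential width. He proposed to use the physics of the system to remove this exponential growth, did so exactly for the Curie--Weiss ferromagnet, and listed interactions beyond pairwise among the open directions. Later constructions have used sparsity \cite{twobo} or planarity \cite{kacward}.

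This work shows that the sign of the interactions is by itself enough to remove the exponential growth. I write the spins as $x_i\in\{0,1\}$ and call $P(\mathbf x)=e^{-\beta H(\mathbf x)}/Z$ a \emph{ferromagnet} if $H$ is finite and
\begin{equation}\label{eq:fkg}
P(\mathbf x\vee\mathbf y)\,P(\mathbf x\wedge\mathbf y)\ \ge\ P(\mathbf x)\,P(\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y,
\end{equation}
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This is the lattice condition of Fortuin, Kasteleyn and Ginibre \cite{fkg}, also called log-supermodularity or total positivity (MTP$_2$) \cite{karlin}. It holds exactly when the effective coupling of every pair of spins is nonnegative, whatever the values of the others. The class has the full dimension $2^N-1$.

The main result is that every ferromagnet is within total variation distance $\varepsilon$ of an ARNN of size
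\[
\exp\!\big(C\varepsilon^{-1}\sqrt N\,\log^3(2N/\varepsilon)\big),
\]
in a suitable order of the spins. The constant $C$ is absolute. There is no assumption on the temperature, the fields, the geometry, or the strength and order of the interactions. The error concerns the whole distribution, and is not an error per spin. I also show that $\exp(cN^{2/5})$ bits are necessary for some ferromagnets. The worst-case size is therefore a stretched exponential, with an exponent between $2/5$ and $1/2$.

Earlier results on ferromagnets rely on a short description of the Hamiltonian. Pairwise models with fields of one sign can be sampled in polynomial time \cite{js,rw}. Liu and Yin \cite{liuyin} recently gave an approximation scheme for log-supermodular partition functions with running time $\exp(\widetilde O(N^{1/3}))$. An algorithm that evaluates $H$ yields a small network when $H$ has a short program. For pairwise models this route gives a smaller size than the one proved here. It does not apply to a general ferromagnet, and the lower bound above shows that the exponent $1/3$ is then impossible.

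In statistics, estimation under Eq.~(\ref{eq:fkg}) has been studied through maximum likelihood \cite{luz}, in two dimensions \cite{hmrr}, and for Boltzmann machines of bounded degree \cite{bkm}. I know of no earlier bound $e^{o(N)}$, in total variation, on the description length or the sample complexity of the whole class. The closest analogues concern functions under the uniform measure: low-degree polynomials approximate monotone Boolean functions \cite{bt} and submodular functions \cite{fv}. Those results do not control a Boltzmann distribution, which is usually concentrated on an exponentially small part of the cube.

The next section derives the architecture. I then describe some systems to which it applies and a model that resists compression. The bounds are collected in Sec.~\ref{sec:results}, and three computations are deferred to the Supplementary Information (SI).

\section{Autoregressive architecture of the Boltzmann distribution of ferromagnets}\label{sec:arch}

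An ARNN defines a distribution $Q(\mathbf x)=\prod_iQ(x_i|\mathbf x_{<i})$, in which each factor is computed deterministically from $\mathbf x_{<i}=(x_1,\dots,x_{i-1})$. Its \emph{size} is the number of bits needed to write down the order of the spins, the wiring and the weights. Its variational free energy exceeds the true one by $\KL(Q\|P)/\beta$.

Throughout, $N\ge2$, $P$ is a ferromagnet, $f=\log P$, and $h(t)=-t\log t-(1-t)\log(1-t)$. The letters $C,c$ denote positive absolute constants. I use two classical facts.
\begin{itemize}
\item[(F1)] Every marginal of a ferromagnet is a ferromagnet \cite{karlin}. In particular, $p_i(\mathbf x_{<i})=P(x_i=1|\mathbf x_{<i})$ is nondecreasing in each of its arguments.
\item[(F2)] If $\mathbf Y$ is a random configuration with $\E Y_i=y_i$, then \cite{lovasz}
\[
\E f(\mathbf Y)\le\int_0^1f\big(\one\{y_1>t\},\dots,\one\{y_N>t\}\big)\,dt.
\]
\end{itemize}
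I also use, for $s,t\in[0,1]$ and $\eta\in(0,1]$,
\begin{equation}\label{eq:modulus}
|h(s)-h(t)|\le h(|s-t|)\le\eta+|s-t|\log(1/\eta).
\end{equation}
The first inequality follows from the concavity and symmetry of $h$. The second follows from $h(r)\le r\log(e/r)$ and $r\log(\eta/r)\le\eta-r$.

\subsection{Sequential samplers and their stability}

A \emph{sequential sampler} is a random configuration $\mathbf S$ together with a filtration $(\F_i)_{i\ge0}$ such that $S_i$ is $\F_i$-measurable. Put $\pi_i=\Pr(S_i=1|\F_{i-1})$ and define its \emph{cost}
\begin{equation}\label{eq:cost}
\cost(\mathbf S)=-\E f(\mathbf S)-\sum_i\E h(\pi_i)
=\sum_i\E\,\KL\big(\mathrm{Ber}(\pi_i)\,\|\,\mathrm{Ber}(p_i(\mathbf S_{<i}))\big)\ \ge\ 0.
\end{equation}
The second equality comes from writing $f$ as the sum of the logarithms of the conditional probabilities and conditioning the $i$th term on $\F_{i-1}$. For an ARNN with its natural filtration, the cost is $\KL(Q\|P)$.

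Exact ancestral sampling has cost zero. It draws independent uniform variables $U_1,\dots,U_N$ in $[0,1)$ and sets
\[
X_i(\mathbf U)=\one\{U_i<p_i(\mathbf X_{<i}(\mathbf U))\}.
\]
Let $I_l$ be the mean number of spins of $\mathbf X(\mathbf U)$ that change when $U_l$ is redrawn, and let $I=\sum_lI_l$. This number depends on the order of the spins. A \emph{$\delta$-resampling} $\mathbf U'$ of $\mathbf U$ redraws each coordinate independently with probability $\delta$.

\begin{lemma}\label{lem:stable}
For a $\delta$-resampling, $\sum_i\Pr(X_i(\mathbf U)\ne X_i(\mathbf U'))\le\delta I$. Moreover, $I\le N^{3/2}/2$ in every order, and $I\le2N(2+\log N)$ in at least half of the orders.
\end{lemma}

The proof is in SI Sec.~1. It combines positive correlations with the effect of revealing random spins. These ideas are familiar from Ref.~\cite{chatterjee} and from the pinning lemma \cite{montanari,rt}.

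\subsection{Smoothing with a common threshold}

Define the smoothed spins
\[
q_i(\mathbf U)=\Pr\big(X_i(\mathbf U')=1\,|\,\mathbf U\big),
\]
where $\mathbf U'$ is a $\delta$-resampling. The function $q_i$ depends only on $U_1,\dots,U_i$. Its components of degree much larger than $1/\delta$ are negligible, so it has a short description. To recover binary spins, draw one threshold $\Theta$ with density $6\theta(1-\theta)$ on $[0,1]$, independently of $\mathbf U$, and set
\begin{equation}\label{eq:W}
W_i=\one\{q_i(\mathbf U)>\Theta\}.
\end{equation}
This is a sequential sampler for the filtration $\sigma(\Theta,\mathbf U_{\le i})$. I write $\rho_i=\Pr(W_i=1|\Theta,\mathbf U_{<i})$.

Lemma~\ref{lem:stable} only shows that $\mathbf W$ differs from an exact sample in $O(\delta I)$ spins. To make this number small one would need $\delta\ll1/N$, and then nothing is compressed. The next proposition shows that the \emph{distribution} of $\mathbf W$ is much more accurate than this.

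\begin{proposition}\label{prop:key}
If $0<\delta\le1/10$, then $\cost(\mathbf W)\le50\,\delta^2(N+I)\log(1/\delta)$.
\end{proposition}

\begin{proof}
Given $\mathbf U$, take three independent $\delta$-resamplings $\mathbf U^1,\mathbf U^2,\mathbf U^3$ and the replicas $\mathbf Y^r=\mathbf X(\mathbf U^r)$. Let $\mathbf S^+,\mathbf S^0,\mathbf S^-$ be their coordinatewise maximum, majority and minimum. All six are sequential samplers for
\[
\F_i=\sigma(\mathbf U_{\le i},\mathbf U^1_{\le i},\mathbf U^2_{\le i},\mathbf U^3_{\le i}).
\]
Let $\pi_i^+,\pi_i^0,\pi_i^-$ be the conditional probabilities of $\mathbf S^+,\mathbf S^0,\mathbf S^-$. Those of the replicas are the three numbers $p_i(\mathbf Y^r_{<i})$, which I sort as $p_i^+\ge p_i^0\ge p_i^-$.

Apply (F2) to a configuration chosen uniformly among the three replicas. This gives
\[
f(\mathbf S^+)+f(\mathbf S^0)+f(\mathbf S^-)\ge f(\mathbf Y^1)+f(\mathbf Y^2)+f(\mathbf Y^3).
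\]
The replicas have cost zero and $\cost(\mathbf S^\pm)\ge0$. Therefore
\[
-\E f(\mathbf S^0)\le\sum_i\E\big[h(p_i^+)+h(p_i^0)+h(p_i^-)-h(\pi_i^+)-h(\pi_i^-)\big].
\]
Given $\mathbf U$ the replicas are independent, so $\Pr(S^0_i=1|\mathbf U)=\phi(q_i)$ with $\phi(q)=3q^2-2q^3$. The function $\phi$ is the distribution function of $\Theta$. Hence $\phi(\Theta)$ is uniform and $W_i=\one\{\phi(q_i)>\phi(\Theta)\}$. A second use of (F2), now conditionally on $\mathbf U$, gives $\E f(\mathbf W)\ge\E f(\mathbf S^0)$. It follows that
\begin{equation}\label{eq:AB}
\begin{gathered}
\cost(\mathbf W)\le\sum_i(A_i+B_i),\\
A_i=\E\big[h(p_i^+)+h(p_i^-)-h(\pi_i^+)-h(\pi_i^-)\big],\qquad
B_i=\E\big[h(p_i^0)-h(\rho_i)\big].
\end{gathered}
\end{equation}
The energy no longer appears, and it remains to compare single-spin entropies. Define
\[
D_i=\pi_i^+-\pi_i^-,\qquad e_i=\Pr\big(S_i^0\ne\one\{U_i<p_i^0\}\,\big|\,\F_{i-1}\big).
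\]
The number $D_i$ is the conditional probability that the replicas disagree at site $i$. In that case one of them differs from $X_i(\mathbf U)$, so Lemma~\ref{lem:stable} gives $\sum_i\E D_i\le3\delta I$. Also $\pi_i^+\ge p_i^+$ and $\pi_i^-\le p_i^-$, so $p_i^+-p_i^-\le D_i$.

The bit $\one\{U_i<p_i^0\}$ is the majority that would be obtained if no replica redrew $U_i$. Two or more replicas redraw it with probability at most $3\delta^2$. If exactly one does, the majority can change only when the other two disagree, which requires $p_i^-\le U_i<p_i^+$. Thus
\begin{equation}\label{eq:e}
e_i\le3\delta^2+3\delta D_i,\qquad\sum_i\E e_i\le3\delta^2N+9\delta^2I.
\end{equation}
In SI Sec.~2, I prove that
\begin{equation}\label{eq:ABbounds}
A_i\le8\delta\,\E D_i+\delta^2+2\log(1/\delta)\,\E e_i,\qquad
B_i\le\delta^2+2\log(1/\delta)\,\E e_i.
\end{equation}
Summing over $i$ gives
\[
\cost(\mathbf W)\le\delta^2\big[24I+2N+(12N+36I)\log(1/\delta)\big].
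\]
The claim follows from $\log(1/\delta)\ge2.3$.
\end{proof}

\subsection{The single variable conditional probability}

Fix integers $G$ and $k$, and replace each $U_l$ by the label $a_l=\lfloor GU_l\rfloor\in\{0,\dots,G-1\}$. A \emph{feature} is a product of at most $k$ indicators of the form $\one\{a_l=a\}$. There are at most $(NG+1)^k$ features. SI Sec.~3 constructs linear combinations of features $\hat q_i(a_1,\dots,a_i)$ with
\begin{equation}\label{eq:trunc}
\E|\hat q_i-q_i|\le N/G+e^{-\delta k}.
\end{equation}

The network has a threshold $\theta$ and, for each site $i$, an ordering $\omega_i$ of the $G$ labels. Before site $i$, its hidden state consists of the labels $\mathbf a_{<i}$ in one-hot form. It computes
\begin{equation}\label{eq:net}
b_i(a)=\one\{\hat q_i(\mathbf a_{<i},a)>\theta\}\quad(0\le a<G),\qquad
Q(x_i=1|\mathbf x_{<i})=\frac1G\sum_ab_i(a).
\end{equation}
After reading $x_i$, it stores as $a_i$ the first label in the ordering $\omega_i$ with $b_i(a)=x_i$. If there is no such label, which has probability zero under $Q$, it stores $0$. The hidden state is a deterministic function of the previous spins, so Eq.~(\ref{eq:net}) defines an ARNN $Q_{\theta,\omega}$.

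\begin{proposition}\label{prop:net}
Let $R=\beta(\max H-\min H)$ and $\tau=\frac32N(N/G+e^{-\delta k})$. For every $\eta\in(0,1]$ there are $\theta$ and $\omega$ such that
\[
\KL(Q_{\theta,\omega}\|P)\le\cost(\mathbf W)+N\eta+\tau\big(R+\log(1/\eta)\big).
\]
\end{proposition}

\begin{proof}
Let $\hat W_i=\one\{\hat q_i>\Theta\}$, with the same filtration as $\mathbf W$, and let $\hat\rho_i$ be its conditional probabilities. The density of $\Theta$ is at most $3/2$, so Eq.~(\ref{eq:trunc}) gives $\sum_i\Pr(\hat W_i\ne W_i)\le\tau$. In particular $\sum_i\E|\hat\rho_i-\rho_i|\le\tau$. By Eq.~(\ref{eq:modulus}),
\[
\cost(\hat{\mathbf W})\le\cost(\mathbf W)+R\tau+N\eta+\tau\log(1/\eta).
\]

Now take $\theta=\Theta$, choose the $\omega_i$ independently and uniformly, and draw $\mathbf x$ from $Q_{\theta,\omega}$. Condition on $\theta$ and $\mathbf a_{<i}$. The spin $x_i$ selects one of the sets $\{b_i=0\}$ and $\{b_i=1\}$ with probability proportional to its size, and $a_i$ is uniform in that set. Hence $a_i$ is uniform among all labels, and $x_i=b_i(a_i)$. So $(\theta,\mathbf a,\mathbf x)$ has the law of $(\Theta,\lfloor G\mathbf U\rfloor,\hat{\mathbf W})$, and $Q(x_i=1|\mathbf x_{<i})$ corresponds to $\hat\rho_i$. By Eq.~(\ref{eq:cost}),
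\[
\E_{\theta,\omega}\KL(Q_{\theta,\omega}\|P)=\cost(\hat{\mathbf W}).
\]
Some choice of $(\theta,\omega)$ does at least as well as the average.
\end{proof}

The architecture has the following properties.
\begin{itemize}
\item It is recurrent, with a constant number of layers per spin. The features are AND gates, and each $b_i(a)$ is a linear threshold unit on the features. The selection of $a_i$ is a Boolean circuit of constant depth and of size polynomial in $G$.
\item Its size is at most $(NG+1)^{Ck}$. Indeed, every threshold function of $d$ binary inputs can be realized with integer weights of $O(d\log(d+1))$ bits \cite{muroga}.
\item Samples can also be drawn in parallel. For fixed $\theta$, the spins $\hat W_i$ are threshold functions of polynomials of degree $k$ in the indicators of independent labels. Their joint law is $\E_\omega Q_{\theta,\omega}$. By convexity of $\KL$, it satisfies the bound of Proposition~\ref{prop:net} for some $\theta$.
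\end{itemize}

\section{Models}

\subsection{Many-body interactions and hidden spins}

Condition (\ref{eq:fkg}) holds for
\[
H(\mathbf x)=-\sum_AJ_A\prod_{i\in A}x_i
\]
whenever $J_A\ge0$ for all sets $A$ of two or more sites. The fields $J_{\{i\}}$ may have either sign. This includes the Curie--Weiss model and the ferromagnetic random-field Ising model on any graph.

By (F1), the condition also holds for any $N$ spins of a larger ferromagnet. Examples are decimated Ising models and the visible units of ferromagnetic Boltzmann machines. Summing over the hidden spins generally creates interactions of all orders. The total variation bound of Theorem~\ref{thm:tv} depends only on the number of visible spins.

\subsection{A model with random weights on one layer}\label{sec:layer}

The next model hides many bits in a ferromagnet. It perturbs the middle layer of the cube at a kink of a symmetric function. The construction is adapted from the lower bounds of Feldman and Vondr\'ak for submodular functions \cite{fv}.

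Let $n\le N$ be even. For $\mathbf x\in\{0,1\}^n$ put $s(\mathbf x)=\sum_ix_i-n/2$. The middle layer $\mathcal M=\{s=0\}$ has at least $2^n/\sqrt{2n}$ points, and it splits into pairs of complementary configurations. Let $\xi$ be the indicator of a subset of $\mathcal M$ that contains one point of each pair. Define
\[
\nu_\xi(\mathbf x)=\frac1{Z_n}\exp\Big(\frac{|s(\mathbf x)|+\xi(\mathbf x)}{\sqrt n}\Big).
\]
Let $P_\xi$ be the distribution of $m=\lfloor N/n\rfloor$ independent blocks with law $\nu_\xi$, together with $N-mn$ independent uniform spins.

\beg{lemma}\label{lem:pack}
Every $P_\xi$ is a ferromagnet with $R\le N$. There is a set $\Xi$ of at least $\exp\big(2^n/(16\sqrt{2n})\big)$ choices of $\xi$ with the following property. If $\xi\ne\xi'$ belong to $\Xi$ and $\lambda=N/(640\,n^{5/2})$, then
\[
\TV(P_\xi,P_{\xi'})\ge1-e^{-\lambda},\qquad
\KL(Q\|P_\xi)+\KL(Q\|P_{\xi'})\ge\lambda\quad\text{for every }Q.
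\]
\end{lemma}

\begin{proof}
It is enough to check Eq.~(\ref{eq:fkg}) on each two-dimensional face of the cube. Its four corners lie on the levels $s-1,s,s,s+1$. If $s=0$, the mixed second difference of $|s|$ equals $2$ and that of $\xi$ is at least $-2$. If $s\ne0$, the first vanishes and the second is nonnegative. So $P_\xi$ is a ferromagnet. Also $R\le m(n/2+1)/\sqrt n\le N$.

The normalization $Z_n$ does not depend on $\xi$. Under the uniform measure $\E e^{\pm s/\sqrt n}\le e^{1/8}$, so $Z_n\le2e^{9/8}2^n\le7\cdot2^n$.

A choice of $\xi$ is a binary word of length $|\mathcal M|/2$. The Gilbert--Varshamov bound gives at least $e^{|\mathcal M|/16}$ words, any two of which differ in at least a quarter of the positions. The corresponding $\xi,\xi'$ differ on at least $|\mathcal M|/4$ points. For the Hellinger distance $d^2(\nu,\nu')=\sum_{\mathbf x}(\sqrt{\nu(\mathbf x)}-\sqrt{\nu'(\mathbf x)})^2$, this gives
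\[
d^2(\nu_\xi,\nu_{\xi'})\ge\frac{|\mathcal M|}{4Z_n}\big(e^{1/(2\sqrt n)}-1\big)^2\ge\frac1{160\,n^{3/2}}=:\gamma.
\]
Since $m\ge N/(2n)$, we have $m\gamma/2\ge\lambda$. Therefore
\[
1-\TV(P_\xi,P_{\xi'})\le\sum_{\mathbf x}\sqrt{P_\xi(\mathbf x)P_{\xi'}(\mathbf x)}\le(1-\gamma/2)^m\le e^{-\lambda}.
\]
Finally, let $Q_j$ be the marginal of $Q$ on block $j$. Because $P_\xi$ is a product over the blocks,
\[
\KL(Q\|P_\xi)\ge\sum_j\KL(Q_j\|\nu_\xi)\ge\sum_jd^2(Q_j,\nu_\xi).
\]
The triangle inequality gives $d^2(Q_j,\nu_\xi)+d^2(Q_j,\nu_{\xi'})\ge\gamma/2$. Summing over $j$ proves the last claim.
\end{proof}

\section{Results}\label{sec:results}

\subsection{The size of the network}

The first theorem bounds the total excess of the variational free energy.

\begin{theorem}\label{thm:kl}
Let $P$ be a ferromagnet on $N\ge2$ spins, and let $0<\varepsilon\le N$. Put $R=\beta(\max H-\min H)$ and $\ell=\log\big(10N(1+R)(1+1/\varepsilon)\big)$. For at least half of the orders of the spins, there is an ARNN $Q$ of the form (\ref{eq:net}) with
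\[
\KL(Q\|P)\le\varepsilon,\qquad\text{size}\le\exp\!\big(C\sqrt{N/\varepsilon}\;\ell^3\big).
\]
In every order, the same accuracy is reached with size at most $\exp(CN^{3/4}\varepsilon^{-1/2}\ell^3)$.
\end{theorem}

\begin{proof}
Fix an order and choose
\[
\delta=\frac1{20}\sqrt{\frac{\varepsilon}{(N+I)\,\ell}},\qquad
G=\lceil e^{4\ell}\rceil,\qquad k=\lceil3\ell/\delta\rceil,\qquad\eta=e^{-\ell}.
\]
We have $\ell\ge\log20$ and $\delta\le1/20$. Lemma~\ref{lem:stable} gives $N+I\le N^2$. Hence $(N+I)\ell/\varepsilon\le e^{3\ell}$ and $\log(1/\delta)\le5\ell/2$. Proposition~\ref{prop:key} then gives $\cost(\mathbf W)\le\varepsilon/2$.

Next, $\tau\le3Ne^{-3\ell}$ and $R+\ell\le2e^\ell$. The two other terms in Proposition~\ref{prop:net} thus add up to at most
\[
Ne^{-\ell}+6Ne^{-2\ell}\le2Ne^{-\ell}\le\varepsilon/5.
\]
The logarithm of the size is at most $Ck\log(NG+1)=O\big(\ell^{5/2}\sqrt{(N+I)/\varepsilon}\big)$. The two bounds on $I$ in Lemma~\ref{lem:stable} give the two statements.
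\end{proof}

In total variation, the dependence on the Hamiltonian disappears.

\begin{theorem}\label{thm:tv}
Let $P$ be a ferromagnet on $N\ge2$ spins, and let $0<\varepsilon<1$. For at least half of the orders of the spins, there is an ARNN $Q$ of the form (\ref{eq:net}) with
\[
\TV(Q,P)\le\varepsilon,\qquad\text{size}\le\exp\!\big(C\varepsilon^{-1}\sqrt N\log^3(2N/\varepsilon)\big).
\]
In every order, the same holds with $N^{3/4}$ in place of $\sqrt N$.
\end{theorem}

\begin{proof}
Draw a sample of $P$ and flip each spin independently with probability $\alpha=\varepsilon/(2N)$. Let $P'$ be the law of the result, so that $\TV(P,P')\le\varepsilon/2$. Since $\alpha\le1/2$, the joint law of the two configurations is a ferromagnet on $2N$ spins. By (F1), $P'$ is a ferromagnet. It satisfies $\alpha^N\le P'\le1$, so its range is $R\le N\log(1/\alpha)$. Apply Theorem~\ref{thm:kl} to $P'$ with accuracy $\varepsilon^2/2$. Pinsker's inequality gives $\TV(Q,P')\le\varepsilon/2$.
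\end{proof}

The lower bound applies to any \emph{description scheme}, meaning any map from finite bit strings to distributions on $\{0,1\}^N$. This covers all architectures with finitely encoded weights, and all orders of the spins.

\begin{theorem}\label{thm:lower}
Fix a description scheme, and let $N\ge C$.
\begin{itemize}
\item[(a)] There is a ferromagnet $P$ such that every $Q$ with $\TV(Q,P)\le1/3$ needs at least $\exp(cN^{2/5})$ bits.
\item[(b)] If $1\le\varepsilon\le N/C$, there is a ferromagnet $P$ with $R\le N$ such that every $Q$ with $\KL(Q\|P)\le\varepsilon$ needs at least $\exp\big(c(N/\varepsilon)^{2/5}\big)$ bits.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), set $\varepsilon=1$. Let $n$ be the largest even integer with $N/(640\,n^{5/2})\ge3\varepsilon$, so that $n$ is of order $(N/\varepsilon)^{2/5}$. Then $\lambda>2\varepsilon$ and $1-e^{-\lambda}>2/3$. By Lemma~\ref{lem:pack}, no $Q$ approximates two of the $P_\xi$, $\xi\in\Xi$, to the required accuracy. There are fewer than $2^{b+1}$ strings of at most $b$ bits. Hence some $P_\xi$ needs at least $2^n/(16\sqrt{2n})-1$ bits.
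\end{proof}

\subsection{Learning from samples}

\begin{theorem}\label{thm:learn}
For $N\ge2$ and $0<\varepsilon<1$, there is an estimator that uses $\exp(C\varepsilon^{-1}\sqrt N\log^3(2N/\varepsilon))$ independent samples of an arbitrary ferromagnet $P$ and, with probability at least $2/3$, returns an ARNN $Q$ with $\TV(Q,P)\le\varepsilon$. For $\varepsilon=1/3$ and $N\ge C$, every estimator with this accuracy and confidence needs at least $\exp(cN^{2/5})$ samples, whatever the form of its output.
\end{theorem}

\begin{proof}
Let $\mathcal Q$ be a finite family of distributions. From $O(\varepsilon^{-2}\log(2|\mathcal Q|))$ samples, the minimum distance estimate \cite{yatracos,dl} returns, with probability at least $2/3$, a member $Q$ with
\[
\TV(Q,P)\le3\min_{Q'\in\mathcal Q}\TV(Q',P)+\varepsilon/4.
\]
Take for $\mathcal Q$ all networks whose size is at most the bound of Theorem~\ref{thm:tv} at accuracy $\varepsilon/4$. Then $\log_2|\mathcal Q|$ is at most that bound plus one, and the first statement follows.

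For the second, take $\Xi$ as in the proof of Theorem~\ref{thm:lower}(a), and let $\xi$ be uniform in $\Xi$. An estimate within distance $1/3$ of $P_\xi$ determines $\xi$. A set of $T$ samples contains $TN$ bits, so Fano's inequality gives $TN\ge\frac23\log_2|\Xi|-1$.
\end{proof}

\section{Conclusions}

Although ferromagnets form a family of dimension $2^N-1$, each of them is close in total variation to an ARNN of subexponential size. The lattice condition enters the construction in two ways. It makes ancestral sampling stable in a random order, and it ensures that rounding with a common threshold does not raise the mean energy. The remaining loss is entropic. Three replicas show that this loss is of second order in the noise, up to a logarithm.

Several questions are left open. The exponents $1/2$ and $2/5$ do not match, and I expect the smaller one to be correct. The theorems prove that the weights exist, but they do not show that gradient descent finds them, and the estimator of Theorem~\ref{thm:learn} is an exhaustive search. Finally, the lower bound uses interactions whose order grows with $N$. It does not exclude networks of polynomial size for all pairwise ferromagnets.

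\section*{Supplementary Information}

\subsection*{1. Stability of ancestral sampling}

This section proves Lemma~\ref{lem:stable}. Pass from $\mathbf U$ to $\mathbf U'$ one coordinate at a time. Each intermediate vector has independent uniform coordinates, and step $l$ redraws coordinate $l$ with probability $\delta$. The triangle inequality gives the first claim.

Let $M=\sum_ix_i$ and $c_l=\Cov_P(x_l,M\,|\,\mathbf x_{<l})$. Given $\mathbf U_{<l}$, redrawing $U_l$ changes $X_l$ with probability $2p_l(1-p_l)$. Otherwise it changes nothing. When $X_l$ changes, the two continuations use the same $\mathbf U_{>l}$. By (F1) and induction on the site, one of them lies above the other in every coordinate. Their mean Hamming distance is therefore
\[
\E[M|\mathbf x_{<l},x_l=1]-\E[M|\mathbf x_{<l},x_l=0]=\frac{c_l}{p_l(1-p_l)}.
\]
It follows that $c_l\ge0$ and $I_l=2\E c_l$.

The martingale decomposition of $M$ gives $\Var M=\sum_l\E[c_l^2/(p_l(1-p_l))]$. By the Cauchy--Schwarz inequality, in every order,
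\[
I\le\sum_l\E\frac{c_l}{\sqrt{p_l(1-p_l)}}\le\sqrt{N\,\Var M}\le\frac{N^{3/2}}2.
\]

Now let the order be uniformly random, and put $j=l-1$. Given the first $j$ sites and their spins, the next site is uniform among the $N-j$ others. The average of $c_l$ over this choice is $\Var(M|\mathbf x_{\le j})/(N-j)$. For $j\ge1$, estimate $M$ from the sample mean of the first $j$ spins. The variance formula for sampling without replacement gives
\[
\E\,\Var(M|\mathbf x_{\le j})\le\E\Big(M-\frac Nj\sum_{i\le j}x_i\Big)^2\le\frac{N^2(N-j)}{4j(N-1)}.
\]
The average of $I_l$ over the orders is thus at most $N/j$ for $j\ge1$. For $j=0$ it is $2\Var M/N\le N/2$. So the average of $I$ is at most $N(2+\log N)$, and Markov's inequality finishes the proof.

\subsection*{2. The single-spin entropy estimates}

This section proves Eq.~(\ref{eq:ABbounds}). The index $i$ is omitted from $p,\pi,\rho,D,e$.

\emph{The term $A_i$.} Put $u=\pi^+-p^+\ge0$ and $v=p^--\pi^-\ge0$. Sorting three bits preserves their sum, so $\pi^++\pi^0+\pi^-=p^++p^0+p^-$. Hence
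\[
|u-v|=|\pi^0-p^0|\le e.
\]
With probability $(1-\delta)^3$ no replica redraws $U_i$. Restricting to this event gives
\[
\pi^-\ge(1-\delta)^3p^-,\qquad1-\pi^+\ge(1-\delta)^3(1-p^+).
\]
For $\delta\le1/10$ we have $(1-\delta)^{-3}-1\le4\delta$. Therefore $v\le4\delta\pi^-$ and $u\le4\delta(1-\pi^+)$.

Let $w=\min(u,v)$, $s=p^++w$ and $t=p^--w$. Then
\[
0<\pi^-\le t\le s\le\pi^+<1,\qquad w\le4\delta\min(t,1-s).
\]
By concavity of $h$,
\begin{align*}
h(p^+)+h(p^-)-h(s)-h(t)&\le w\,[h'(t)-h'(s)]
=w\Big[\log\frac st+\log\frac{1-t}{1-s}\Big]\\
&\le w(s-t)\Big[\frac1t+\frac1{1-s}\Big]\le8\delta D.
\end{align*}
Passing from $(s,t)$ to $(\pi^+,\pi^-)$ moves only one of the two numbers, by $|u-v|\le e$. Equation~(\ref{eq:modulus}) with $\eta=\delta^2$ now gives the bound on $A_i$.

\emph{The term $B_i$.} Condition on $\mathbf U_{<i}$, and define for $t\in[0,1)$
\[
g(t)=\Pr(S_i^0=1\,|\,\mathbf U_{<i},U_i=t)=\phi\big(q_i(\mathbf U_{<i},t)\big),\qquad
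g_0(t)=\Pr(p^0>t\,|\,\mathbf U_{<i}).
\]
Since $U_i$ is independent of $\F_{i-1}$, the difference $g(t)-g_0(t)$ is the conditional mean of $S_i^0-\one\{U_i<p^0\}$ given $\mathbf U_{<i}$ and $U_i=t$. Therefore
\[
\E\int_0^1|g(t)-g_0(t)|\,dt\le\E e.
\]
Let $V=\phi(\Theta)$, which is uniform and independent of $\mathbf U$. By Eq.~(\ref{eq:W}), $\rho$ is the Lebesgue measure of $\{t:g(t)>V\}$. Let $\rho_0$ be the measure of $\{t:g_0(t)>V\}$. This is the quantile transform of $p^0$, so $\rho_0$ and $p^0$ have the same law given $\mathbf U_{<i}$. Moreover,
\[
\E|\rho-\rho_0|\le\E\int_0^1\big|\one\{g(t)>V\}-\one\{g_0(t)>V\}\big|\,dt
=\E\int_0^1|g(t)-g_0(t)|\,dt\le\E e.
\]
Thus $B_i=\E[h(\rho_0)-h(\rho)]$, and Eq.~(\ref{eq:modulus}) with $\eta=\delta^2$ gives the bound on $B_i$.

\subsection*{3. Polynomial approximation of the smoothed spins}

This section proves Eq.~(\ref{eq:trunc}). Let $\bar{\mathbf X}(\mathbf U)=\mathbf X(\mathbf a/G)$, where $\mathbf a=\lfloor G\mathbf U\rfloor$. If $\bar{\mathbf X}$ and $\mathbf X$ first differ at site $l$, then $U_l$ lies in the cell of the grid that contains $p_l(\mathbf X_{<l})$. Hence $\Pr(\bar{\mathbf X}\ne\mathbf X)\le N/G$. The function $\bar q_i=\E[\bar X_i(\mathbf U')|\mathbf U]$ therefore satisfies $\E|\bar q_i-q_i|\le N/G$.

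Write $\bar X_i=\sum_{A\subseteq\{1,\dots,i\}}\psi_A(\mathbf a_A)$ for the orthogonal (Efron--Stein) decomposition in the independent labels. Averaging over a $\delta$-resampling multiplies $\psi_A$ by $(1-\delta)^{|A|}$ \cite{odonnell}. Define
\[
\hat q_i=\sum_{|A|\le k}(1-\delta)^{|A|}\psi_A.
\]
Each $\psi_A$ in this sum is a function of at most $k$ labels, and so it is a linear combination of features. By orthogonality,
\[
\E(\bar q_i-\hat q_i)^2\le(1-\delta)^{2k}\,\E\bar X_i^2\le e^{-2\delta k}.
\]
Adding the two errors proves Eq.~(\ref{eq:trunc}).

\begin{thebibliography}{99}
\bibitem{wu} D. Wu, L. Wang, and P. Zhang, Solving statistical mechanics using variational autoregressive networks, Phys. Rev. Lett. \textbf{122}, 080602 (2019).
\bibitem{ciarella} S. Ciarella, J. Trinquier, M. Weigt, and F. Zamponi, Machine-learning-assisted Monte Carlo fails at sampling computationally hard problems, arXiv:2210.11145.
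\bibitem{ghio} D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborov\'a, Sampling with flows, diffusion and autoregressive neural networks: A spin-glass perspective, arXiv:2308.14085.
\bibitem{biazzo} I. Biazzo, The autoregressive neural network architecture of the Boltzmann distribution of pairwise interacting spins systems, arXiv:2302.08347.
\bibitem{twobo} I. Biazzo, D. Wu, and G. Carleo, Sparse autoregressive neural networks for classical spin systems, Mach. Learn.: Sci. Technol. \textbf{5}, 025074 (2024).
\bibitem{kacward} J. Liu, T. Chen, T. Che, L. Wang, Y. Deng, and P. Zhang, Exact autoregressive sampling of planar Ising spin glasses via the Kac--Ward theory, arXiv:2608.24382.
\bibitem{fkg} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Correlation inequalities on some partially ordered sets, Commun. Math. Phys. \textbf{22}, 89 (1971).
\bibitem{karlin} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities. I, J. Multivariate Anal. \textbf{10}, 467 (1980).
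\bibitem{js} M. Jerrum and A. Sinclair, Polynomial-time approximation algorithms for the Ising model, SIAM J. Comput. \textbf{22}, 1087 (1993).
\bibitem{rw} D. Randall and D. Wilson, Sampling spin configurations of an Ising system, in Proc. SODA (1999).
\bibitem{liuyin} J. Liu and Y. Yin, Approximating \#BIS in $\exp(\widetilde O(n^{1/3}))$ time, arXiv:2611.06657.
\bibitem{luz} S. Lauritzen, C. Uhler, and P. Zwiernik, Total positivity in exponential families with application to binary variables, Ann. Statist. \textbf{49}, 1436 (2021).
\bibitem{hmrr} J.-C. H\"utter, C. Mao, P. Rigollet, and E. Robeva, Optimal rates for estimation of two-dimensional totally positive distributions, Electron. J. Stat. \textbf{14}, 2600 (2020).
\bibitem{bkm} G. Bresler, F. Koehler, and A. Moitra, Learning restricted Boltzmann machines via influence maximization, in Proc. STOC (2019).
\bibitem{bt} N. H. Bshouty and C. Tamon, On the Fourier spectrum of monotone functions, J. ACM \textbf{43}, 747 (1996).
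\bibitem{fv} V. Feldman and J. Vondr\'ak, Tight bounds on low-degree spectral concentration of submodular and XOS functions, in Proc. FOCS (2015).
\bibitem{lovasz} L. Lov\'asz, Submodular functions and convexity, in \emph{Mathematical Programming: The State of the Art} (Springer, 1983), p.~235.
\bibitem{chatterjee} S. Chatterjee, Absence of replica symmetry breaking in the random field Ising model, Commun. Math. Phys. \textbf{337}, 93 (2015).
\bibitem{montanari} A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. \textbf{19}, 385 (2008).
\bibitem{rt} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in Proc. SODA (2012).
\bibitem{muroga} S. Muroga, I. Toda, and S. Takasu, Theory of majority decision elements, J. Franklin Inst. \textbf{271}, 376 (1961).
\bibitem{yatracos} Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. \textbf{13}, 768 (1985).
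\bibitem{dl} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation} (Springer, 2001), Chap.~6.
\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014), Sec.~8.3.
\end{thebibliography}

\end{document}
```

One typo must be fixed before compiling: in Sec. III B, replace `\beg{lemma}` with `\begin{lemma}`.
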